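# Robust Generation Dispatch with Curtailment Caps: An Exact Condition for Convexity under Known Marginals and Ambiguous Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Capping renewable output ahead of real time makes the uncertainty decision-dependent and the dispatch problem nonconvex. This paper determines when that nonconvexity can be removed. Suppose that each output has a known, bounded marginal law, that the joint law ranges over a closed convex set, and that the worst-case expected cost is minimized. We prove that four properties are equivalent:

- The set is closed under *tail resampling*, which redraws an output from its upper tail whenever it exceeds a threshold.
- For every convex re-dispatch cost, the worst-case expectation is convex in the expected delivered energies.
- For every such cost, locally optimal caps are globally optimal.
- For every such cost, no monotone local curtailment rule outperforms caps.

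For independent copies of a fixed finite rational model, with convex site costs and quadratic coupling, the same condition separates polynomial-time solvability from NP-hardness. The condition holds under unrestricted dependence and under bounds on mutual information or maximal correlation. It can fail under covariance constraints. It also yields a new uncertainty set with spatial and temporal budgets, for which two-stage robust dispatch is convex whenever the curtailment cost is convex in expected energy.

## Nomenclature

| Symbol | Meaning |
|---|---|
| DDU, RG | Decision-dependent uncertainty; renewable generator |
| $N_w,\ T,\ n$ | Numbers of RGs, periods and RG–period pairs |
| $W_j,\ [l_j,u_j]$ | Available output of pair $j$ and its range |
| $\mu_j,\ S_j$ | Forecast law of $W_j$ and its survival function |
| $\mathcal P$ | Ambiguity set of joint laws |
| $\mathsf R_{j,s}$ | Tail resampling of output $j$ above level $s$ |
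| $x,\ Q(x,w)$ | Thermal pre-dispatch decision; re-dispatch cost |
| $\xi_j,\ m_j$ | Cap; expected delivered energy |
| $a\wedge b$ | Componentwise minimum |

## I. Introduction

An operator with much renewable generation and little reserve has to decide in advance how much of that generation to accept. The simplest instrument is an output cap. Each RG delivers the smaller of its available power and a scheduled limit, and needs no real-time communication to do so.

Chen and Wei [1] made these caps first-stage variables of a two-stage robust dispatch model. Since caps change the set of possible outputs, the model has DDU. They adapt column-and-constraint generation [2] by letting the stored scenarios move with the caps, which leads to a mixed-integer master problem. Zeng and Wang [3] give exact decomposition methods for broader DDU models. In general, DDU makes static robust linear optimization NP-hard [4] and its continuous two-stage version $\Sigma_2^p$-hard [5]. Caps have also been compared numerically with other wind controls [6].

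Two questions lie behind this work. When is the nonconvexity created by caps intrinsic? And when is a cap the best curtailment rule?

The closest answers come from inventory theory and insurance; see Table I. For independent random variables, Chen, Gao and Pang [7] and Feng and Shanthikumar [8] showed that problems with truncated decisions have convex reformulations. Algorithms exploiting this are given in [9]. Chen and Gao [10] allowed positive dependence for supermodular costs. In reinsurance, truncation is optimal for a single risk [11], and for sums of positively dependent [12] or worst-case dependent [13] risks. These are sufficient conditions, and they leave out the typical dispatch problem: renewable outputs are dependent, and re-dispatch costs on a meshed network need not be supermodular.

**Table I. Related results on caps**

| Reference | Uncertainty | Cost | Result |
|---|---|---|---|
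| [1], [3] | DDU set | Linear recourse | Decomposition with a nonconvex master |
| [7]–[9] | Independent | Convex | Sufficient for convexity |
| [10] | Positively dependent | Convex, supermodular | Sufficient for convexity |
| [13] | All couplings of given marginals | Convex risk of a sum | Truncation is optimal |
| This paper | Any closed convex set of couplings | All convex costs | Necessary and sufficient condition |

This paper makes two contributions.

1) **An exact characterization.** For known marginals, we identify all ambiguity sets under which the cap problem can be convexified for every convex cost. They are the sets closed under tail resampling (Theorem 2). For these sets, caps are also optimal among monotone local rules. For every other set, some convex cost has a non-global local minimum, and some convex cost makes caps suboptimal. For independent copies of a finite rational model, the same condition decides between polynomial time and NP-hardness (Theorem 3).

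2) **Convex dispatch models with dependent outputs.** Sufficiency does not require fixed marginals (Theorem 1). It gives the least conservative convexifiable ambiguity set containing a given joint law, and a budgeted DDU set for which robust dispatch is convex. With known marginals and finite re-dispatch costs, $O(d\log(1/\varepsilon))$ subproblems with fixed caps suffice, where $d$ is the first-stage dimension (Theorem 4).

Relaxing caps to functions, and measuring a truncated decision by its mean, are ideas from [7] and [8]. The new ingredients are a coupling built from tail resampling alone and the converse showing that this operation is unavoidable.

The results concern the choice of uncertainty model. They do not make the particular budget set of [1] convex. Necessity refers to all convex costs, so an individual network may behave better.

Section II gives the model, and Section III the main results and the algorithm. Examples follow in Section IV and conclusions in Section V.

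## II. Mathematical Formulation

### A. Decision-dependent uncertainty

Index the RG–period pairs by $j\in[n]$. The available output $W$ lies in $\Omega=\prod_j[l_j,u_j]$. Under caps $\xi\in\Omega$, the delivered output is $\xi\wedge W$. Throughout we assume:

**A1:** Each pair has a forecast law $\mu_j$ on $[l_j,u_j]$, where $l_j<u_j$ and $u_j$ is the largest point of its support.

Atoms are allowed. The function $S_j(s)=\mu_j((s,u_j])$ is positive for $s<u_j$. The expected delivered energy

$$m_j(\xi_j)=\int(\xi_j\wedge w)\,d\mu_j(w)=l_j+\int_{l_j}^{\xi_j}S_j(s)\,ds \tag{1}$$

is therefore continuous and strictly increasing. Thus $\xi\mapsto m$ is a homeomorphism from $\Omega$ onto a box $\mathbb M$. Its inverse is written $\xi(m)$.

An *ambiguity set* $\mathcal P$ is a nonempty, convex, weakly closed set of laws on $\Omega$. It is weakly compact. It *has the forecast marginals* if every member has marginals $\mu_1,\dots,\mu_n$.

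A *monotone local rule*, or simply a *rule*, is a map $\phi(w)=(\phi_j(w_j))_j$ with $\phi_j(l_j)=l_j$, for which both the delivered power $\phi_j(w_j)$ and the curtailed power $w_j-\phi_j(w_j)$ are nondecreasing. Rules are 1-Lipschitz and form a convex set. They include caps and proportional curtailment above $l_j$.

The *matching cap* of $\phi$ is the unique $\xi$ with $m_j(\xi_j)=\int\phi_j\,d\mu_j$ for all $j$.

### B. Robust generation dispatch model

As in the compact form of [1], thermal set points and reserves form a vector $x$ in a polytope $\mathbb X$. The re-dispatch cost is

$$Q(x,w)=\min\{q^\top v:\ Bv\le b-Cw-Dx\}.$$

We use only that $Q$ is jointly convex and lower semicontinuous, with values in $\mathbb R\cup\{+\infty\}$. Line limits, storage and ramping may therefore appear in the second stage.

We consider two worst-case costs:

$$J(x,\phi)=\sup_{P\in\mathcal P}\mathbb E_P\,Q(x,\phi(W)),\qquad J^{\rm set}(x,\phi)=\sup_{P\in\mathcal P}Q\big(x,\mathbb E_P\,\phi(W)\big).$$

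We write $\xi$ in place of $\phi$ when the rule is a cap. The first cost is distributionally robust. The second is the usual two-stage robust cost over the DDU set

$$\mathcal W(\xi)=\{\mathbb E_P[\xi\wedge W]:P\in\mathcal P\}. \tag{2}$$

The dispatch problem is

$$\min_{x\in\mathbb X,\ \xi\in\Omega}\ c^\top x+g(m(\xi))+J(x,\xi), \tag{3}$$

or the same problem with $J^{\rm set}$. The curtailment cost $g:\mathbb R^n\to\mathbb R$ is assumed convex.

**Remark:** For a uniform forecast, the expected curtailed energy is $(u_j-\xi_j)^2/(2(u_j-l_j))$. The quadratic curtailment cost of [1] is then affine in $m_j$, so (3) contains the first stage of [1] unchanged.

### C. Tail resampling

For $s\in[l_j,u_j)$, the operation $\mathsf R_{j,s}$ leaves $W$ unchanged if $W_j\le s$. Otherwise it replaces $W_j$ by an independent draw from $\mu_j$ conditioned on $(s,u_j]$. We let $\mathsf R_{j,u_j}$ be the identity.

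Write $P\mathsf R_{j,s}$ for the resulting law when $W\sim P$. Write $(\mathsf R_{j,s}\psi)(w)$ for the resulting expectation of $\psi$ when $W=w$.

The operation preserves $\mu_j$. It keeps the relation between the event $\{W_j>s\}$ and the other outputs, and erases any further dependence above $s$.

**Definition 1.** A set of laws is *invariant* if every $\mathsf R_{j,s}$ maps it into itself.

## III. Solution Algorithm

### A. Equivalent transformation

A cap is less variable, in convex order, than any rule with the same mean [11]. Strassen's theorem [14] then supplies some martingale coupling between them. We need a coupling that uses only tail resampling.

**Proposition 1.** Fix one coordinate and omit its index. Let $\phi$ be a rule with matching cap $\xi$. There is a random threshold $\tau$, whose law does not depend on $w$, such that

$$\mathbb E_\tau\big[(\mathsf R_\tau\phi)(w)\big]=\xi\wedge w\qquad\text{for every }w\in[l,u]. \tag{4}$$

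Either $\tau=u$ or $\tau$ has a density.

*Proof.* Put $\sigma(w)=w-\phi(w)$, so that $\phi',\sigma'\ge0$ almost everywhere. For $s\in[l,\xi]$ define

$$a(s)=\int_s^\xi S,\qquad e(s)=\int_l^s\sigma'S.$$

Equality of the means says that $\int_l^u\phi'S=\int_l^\xi S$. Hence

$$\int_s^u\phi'S=a(s)+e(s). \tag{5}$$

If $e(\xi)=0$, then $\sigma'=0$ almost everywhere below $\xi$, and (5) gives $\phi'=0$ almost everywhere above $\xi$. Thus $\phi$ is the cap, and $\tau=u$ works.

Otherwise $l<\xi<u$, and $a+e$ is positive on $[l,\xi]$. The function $\kappa=a/(a+e)$ is Lipschitz there and satisfies

$$\kappa(l)=1,\qquad\kappa(\xi)=0,\qquad-\kappa'=\frac{S\,(e+a\sigma')}{(a+e)^2}\ge0.$$

Give $\tau$ the density $-\kappa'$ on $[l,\xi]$. Let $A(s)=\mathbb E_\mu[\phi(W)\mid W>s]$. The left side of (5) equals $S(s)(A(s)-\phi(s))$.

For $w\le\xi$, the left side of (4) is

$$F(w)=\kappa(w)\phi(w)-\int_l^wA\kappa'.$$

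This function is Lipschitz, $F(l)=l$, and almost everywhere

$$F'=\kappa\phi'-(A-\phi)\kappa'=\frac{a(1-\sigma')}{a+e}+\frac{e+a\sigma'}{a+e}=1.$$

So $F(w)=w$. For $w\ge\xi$, resampling occurs almost surely, and the expectation equals $F(\xi)=\xi$. ∎

**Theorem 1.** Let $\mathcal P$ be an invariant ambiguity set. Its marginals need not be fixed.

(i) If $\xi$ is the matching cap of a rule $\phi$, then $J(x,\xi)\le J(x,\phi)$ for every $x$.

(ii) The function $J(x,\xi(m))$ is jointly convex in $(x,m)$.

Both statements also hold for $J^{\rm set}$. In particular, (3) is a convex program in $(x,m)$, and allowing general rules does not lower its value.

*Proof.* Let $\mathsf K_j$ resample coordinate $j$ at the random threshold of Proposition 1. For $P\in\mathcal P$ and continuous $\psi$, averaging over the threshold gives

$$\mathbb E_{P\mathsf K_j}\psi\le\max_{P'\in\mathcal P}\mathbb E_{P'}\psi.$$

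Since $\mathcal P$ is closed and convex, the separation theorem gives $P\mathsf K_j\in\mathcal P$.

Draw $W\sim P$ and apply $\mathsf K_1,\dots,\mathsf K_n$ with independent randomness. The result $W'$ has a law in $\mathcal P$, and (4) gives

$$\mathbb E[\phi(W')\mid W]=\xi\wedge W. \tag{6}$$

By Jensen's inequality,

$$\mathbb E\,Q(x,\xi\wedge W)\le\mathbb E\,Q(x,\phi(W'))\le J(x,\phi).$$

Also $\mathbb E[\xi\wedge W]=\mathbb E\,\phi(W')$. Taking the supremum over $P$ proves (i) for both costs.

For (ii), take $(x^1,m^1)$, $(x^2,m^2)$ and $\theta\in(0,1)$. The rule

$$\phi(w)=\theta\,(\xi(m^1)\wedge w)+(1-\theta)\,(\xi(m^2)\wedge w)$$

has matching cap $\xi(\theta m^1+(1-\theta)m^2)$. Both $J$ and $J^{\rm set}$ are suprema of convex functions of $(x,\phi)$. Applying (i) and then this convexity proves (ii). ∎

### B. Exact condition for convexity

A *test cost* is a convex Lipschitz function $f$ on $\Omega$. Put

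$$\Phi_f(m)=\max_{P\in\mathcal P}\mathbb E_P\,f(\xi(m)\wedge W),\qquad m\in\mathbb M.$$

This function is continuous.

**Theorem 2.** Let the ambiguity set $\mathcal P$ have the forecast marginals. The following are equivalent.

(a) $\mathcal P$ is invariant.

(b) For every test cost, $\Phi_f$ is convex.

(c) For every test cost, every local minimizer of $\Phi_f$ is global.

(d) For every test cost, some cap minimizes $\max_{P\in\mathcal P}\mathbb E_Pf(\phi(W))$ over all rules.

If (a) fails, then each of (b)–(d) fails for some piecewise linear convex cost, that is, for the value function of a linear re-dispatch problem.

The proof is in Appendix A. Property (c) does not depend on the coordinates used for the caps. Hence, if expected energy fails to convexify the problem for all costs, every other homeomorphic change of variables fails too.

**Corollary 1.** Suppose no $\mu_j$ has an atom at $l_j$. Every set satisfying the conditions of Theorem 2 contains the product law. A single joint law satisfies them if and only if the outputs are independent.

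*Proof.* Applying every $\mathsf R_{j,l_j}$ produces the product law, which is fixed by all tail resamplings. ∎

For a single law and general convex costs, the independence assumption in the mean-variable reformulation thus cannot be weakened. The same tools give the exact condition for supermodular costs, the setting of [10]. Recall that $f$ is supermodular if its increments in each coordinate are nondecreasing in the other coordinates. Convex functions of total output are examples.

**Proposition 2.** Let $\mathcal P=\{P\}$ have the forecast marginals. Then $\Phi_f$ is convex for every supermodular test cost if and only if

$$s\mapsto\mathbb E_P[h(W_{-j})\mid W_j>s]\quad\text{is nondecreasing on }[l_j,u_j) \tag{7}$$

for every $j$ and every continuous nondecreasing $h$.

The proof is in Appendix B.

Invariance is also a computational boundary. Fix a *site* with rational ranges, finitely supported rational marginals, and a rational polytope $\mathcal P$ of laws having these marginals. An instance of $\mathrm{CAP}(\mathcal P)$ has $N$ mutually independent sites, each with its own unknown law in $\mathcal P$. Its rational data are:

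- an allowed closed interval for each cap;
- a maximum $f_a$ of finitely many affine functions for each site $a$;
- a positive semidefinite matrix $\Lambda$.

The task is to minimize the worst-case expectation of $\sum_af_a(w^a)+w^\top\Lambda w$, where $w=(w^1,\dots,w^N)$ is the delivered output.

**Theorem 3.** If $\mathcal P$ is invariant, $\mathrm{CAP}(\mathcal P)$ can be solved to additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Otherwise it is NP-hard, already for $\varepsilon=c_0/N$, where $c_0>0$ depends only on the site.

The proof is in Appendix C. The objective is easy to evaluate in both cases, so the hardness comes entirely from choosing the caps.

### C. Cutting-plane algorithm

After the change of variables, a cut generated at one cap vector is valid at all others. No scenario has to be tracked, and no binary variable is needed to model the caps in the master step.

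Let $\mathcal P$ be invariant with the forecast marginals, and let $Q$ be finite everywhere. Work in the affine hull of $\mathbb X\times\mathbb M$, of dimension $d$. Let $\Delta$ bound the difference between any two objective values of (3).

**Algorithm 1: Cutting planes in expected energy**

1. **Initialize.** Choose $0<\varepsilon<\Delta$ and set $\mathbb D=\mathbb X\times\mathbb M$.
2. **Master step.** Let $(x,m)$ be the centroid of $\mathbb D$, and put $\xi=\xi(m)$.
3. **Subproblem.** With $(x,\xi)$ fixed, find a worst-case law $P$ and record the objective value.
4. **Prices.** Let $(\lambda,\pi)$ be the minimum-norm subgradient of $Q$ at $(x,\xi\wedge W)$. Choose $\gamma\in\partial g(m)$ and set
$$\alpha=c+\mathbb E_P\lambda,\qquad\beta_j=\gamma_j+\mathbb E_P[\pi_j\mid W_j\ge\xi_j].$$
5. **Cut.** If $\alpha^\top(x'-x)+\beta^\top(m'-m)$ vanishes on $\mathbb D$, return $(x,\xi)$. Otherwise keep the part of $\mathbb D$ where it is nonpositive.
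6. **Repeat** Steps 2–5 for $\lceil3d\ln(\Delta/\varepsilon)\rceil$ iterations in total, and return the best recorded decision.

**Theorem 4.** Under these assumptions, Algorithm 1 returns a decision within $\varepsilon$ of the global optimum of (3).

The proof is in Appendix D. The outer iteration is the classical center-of-gravity method [15]. The ellipsoid method avoids centroid computations and needs $O(d^2\log(\Delta/\varepsilon))$ iterations. The subproblem may still be hard, as it may be without DDU.

Since $-\pi_j$ is the real-time value of delivered power, the cut compares the marginal curtailment cost with the expected nodal price, given that the cap binds.

## IV. Illustrative Examples

### A. Models of dependence

On laws with the forecast marginals, the map $P\mapsto P\mathsf R_{j,s}$ is affine and weakly continuous. Continuity follows by approximating $\mathbf 1\{w_j>s\}$ in $L^1(\mu_j)$ by continuous functions. Passing to the closed convex hull therefore preserves invariance. It also leaves $J$ unchanged, so we do this without further comment.

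*1) Unknown dependence.* The set of all laws with the forecast marginals is invariant.

*2) Bounded dependence.* For any collection of pairs $I,I'$ of disjoint index sets, impose upper bounds on the mutual information or maximal correlation between $W_I$ and $W_{I'}$. Resampling processes at most one of the two groups, using independent randomness. By the data-processing inequality, the bounds are preserved. An operator may thus leave neighboring RGs unrestricted and declare distant ones nearly independent.

*3) Positive dependence of limited strength.* Let $P^0$ have the forecast marginals, with $P^0(W_j>b\mid W_i>a)$ nondecreasing in $a$ for all $i\ne j$. Gaussian copulas with nonnegative correlations have this property. Impose

$$S_i(a)S_j(b)\le P(W_i>a,W_j>b)\le P^0(W_i>a,W_j>b)$$

for all $i\ne j$ and all $a,b$. Under $\mathsf R_{i,s}$, the middle term is unchanged for $a\le s$. For $a>s$ it becomes $S_i(a)P(W_j>b\mid W_i>s)$, which satisfies both bounds. The set is invariant.

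*4) A fitted joint law.* Resamplings of different coordinates commute, and $\mathsf R_{j,s}\mathsf R_{j,t}=\mathsf R_{j,\min(s,t)}$. Hence, for $P^0$ with the forecast marginals, the smallest invariant ambiguity set containing it is

$$\overline{\rm conv}\{P^0\mathsf R_{1,s_1}\cdots\mathsf R_{n,s_n}:s\in\Omega\}. \tag{8}$$

By Theorem 2, every ambiguity set with these marginals that contains $P^0$ and is convexifiable for all costs also contains (8).

*5) Models that fail.* In the setting of Corollary 1, prescribing a nonzero covariance destroys invariance. So does restricting the couplings to a ball that excludes the product law.

Even prescribing zero covariance can fail. Let $Y$ be uniform on $\{1,2,3\}$ and let $Z=1+\mathbf 1\{Y=2\}$. These are uncorrelated, but resampling $Y$ above $1$ gives covariance $1/6$.

### B. Two RGs on one bus

Let $(Y,Z)\in[0,2]\times[0,5]$ equal $(1,5)$ or $(2,1)$ with equal probability. Only $Y$ is capped, and the cost is $(y+z-7/2)^2$. The expected cost is

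$$4+(\xi-\tfrac12)^2\quad(0\le\xi\le1),\qquad\tfrac{25}8+\tfrac12(\xi-\tfrac52)^2\quad(1\le\xi\le2).$$

It has a local minimum $4$ at $\xi=1/2$ and a global minimum $13/4$ at $\xi=2$.

Here (8) is the segment between this law and the product law. Its worst-case cost is

$$4+(m-\tfrac12)^2\quad(0\le m\le1),\qquad\tfrac{33}8+2(m-\tfrac34)^2\quad(1\le m\le\tfrac32).$$

Both pieces have value $17/4$ and slope $1$ at $m=1$, so the function is convex. The example also shows the price of convexity: the enlarged model takes no credit for the negative correlation.

### C. Spatial and temporal budgets

Restore the indices $(i,t)$ for RG and period. Let $\mathcal P_\Gamma$ contain all laws whose marginals $P_{it}$ satisfy

$$\sum_i\mathrm{KL}(P_{it}\|\mu_{it})\le\Gamma_S\ \ \forall t,\qquad\sum_t\mathrm{KL}(P_{it}\|\mu_{it})\le\Gamma_T\ \ \forall i,$$

where KL denotes relative entropy. Then (2) is a DDU set with the two budgets of [1]. Deviations are now measured from the mean of the capped output.

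**Proposition 3.** With this DDU set, the two-stage robust version of (3) is convex in $(x,m)$, and caps are optimal among rules. Suppose further that the true outputs are independent with laws $\mu_{it}$. Then each linear inequality valid on $\mathcal W(\xi)$ is violated by $\xi\wedge W$ with probability at most $e^{-\Gamma}$, where $\Gamma=\min(\Gamma_S,\Gamma_T)$.

*Proof.* Relative entropy is convex and lower semicontinuous. It cannot increase under resampling, because resampling preserves $\mu_{it}$. So $\mathcal P_\Gamma$ is an invariant ambiguity set, and Theorem 1 applies.

The probability bound uses the standard conditioning argument [16]. Suppose the violation event has probability $p>e^{-\Gamma}$ under the product law $P$, and let $P'$ be $P$ conditioned on that event. Then

$$\sum_{i,t}\mathrm{KL}(P'_{it}\|\mu_{it})\le\mathrm{KL}(P'\|P)=\ln(1/p)<\Gamma.$$

Thus $\mathbb E_{P'}[\xi\wedge W]$ belongs to $\mathcal W(\xi)$ and violates the inequality, a contradiction. ∎

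In [1], the budget is imposed on available output and the cap is applied afterwards. No probability guarantee is claimed there, and the usual one for budget sets [17] does not survive capping.

To see this, take one period and $n$ independent outputs uniform on $[0,2]$, each capped at its forecast $1$. Every scenario in the set of [1] satisfies $\sum_jw_j\ge n-\Gamma_S$. Without caps, this inequality fails with probability at most $e^{-\Gamma_S^2/(2n)}$. With caps, the mean total output is $3n/4$. For $\Gamma_S\le n/8$, Hoeffding's inequality shows that it then fails with probability at least $1-e^{-n/32}$.

## V. Conclusion

This paper characterized when the DDU created by curtailment caps can be removed by a change of variables. The main findings are:

1) For known bounded marginals and all convex costs, convexity in expected energy, absence of non-global local minima, and optimality of caps among monotone local rules are the same property. Each is equivalent to invariance under tail resampling.

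2) For the replicated finite models of Theorem 3, this property separates polynomial time from NP-hardness.

3) Several broad models of dependence, and a DDU set with spatial and temporal entropy budgets, give convex dispatch problems when curtailment costs are convex in expected energy.

When the marginals are themselves ambiguous, invariance is still sufficient. We have not obtained a necessary and sufficient condition in that case.

## Appendix

### A. Proof of Theorem 2

Theorem 1 gives (a)⇒(b) and (a)⇒(d), and (b)⇒(c) is immediate. For the converses, consider the weaker property:

(b′) For every test cost and every $j$, the function $\Phi_f$ is convex in $m_j$ when all other caps are at their upper bounds.

We first prove (b′)⇒(a). Fix $j$ and write $W=(Y,Z)$ with $Y=W_j$. Omit $j$ from $\mu,S,m,l,u$ and $\mathsf R$. For bounded measurable $\psi$, put

$$H(\psi)=\sup_{P\in\mathcal P}\mathbb E_P\psi.$$

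Call $s\in(l,u)$ *regular* if $\mu(\{s\})=0$. A *step function* is a finite sum

$$p_0(z)+\sum_kp_k(z)\mathbf 1\{y>s_k\}$$

with polynomial coefficients and regular breakpoints.

**Lemma A1.** Assume (b′). Let $s<t$ be regular, let $\psi$ be a step function whose breakpoints are at most $s$, and let $h$ be a polynomial. Put

$$\zeta(y,z)=h(z)\Big(\mathbf 1\{y>t\}-\frac{S(t)}{S(s)}\mathbf 1\{y>s\}\Big).$$

Then $H(\psi+\zeta)\ge H(\psi)$.

*Proof.* The bracket has mean zero under every $P\in\mathcal P$. We may therefore add a constant to $h$ and assume $h\ge0$ on the box.

*Smoothing.* Replace each $\mathbf 1\{y>s_k\}$ in $\psi$ by a smooth function rising from $0$ at $s_k-\eta$ to $1$ at $s_k$. Call the result $\chi$. Uniformly over $P\in\mathcal P$,

$$\mathbb E_P|\chi-\psi|\le\sum_k\|p_k\|_\infty\,\mu([s_k-\eta,s_k])\longrightarrow0\quad(\eta\downarrow0).$$

It suffices to prove $H(\chi+\zeta)\ge H(\chi)$. Note that $\chi$ does not depend on $y$ for $y\ge s$.

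*A convex cost.* Choose $L$ with $|\partial_y^2\chi|\le L(s-y)^+$ on $\Omega$. For $\epsilon>0$ define

$$f_0=\chi+L\big((s-y)^+\big)^3+\epsilon^2y^2+M\|z\|^2,\qquad f_1=f_0+\epsilon h(z)(y-s).$$

Both functions are $C^2$, with second $y$-derivative at least $2\epsilon^2$. Apart from the term $2MI$ in the $z$-block, their Hessians are bounded independently of $M$. By the Schur complement criterion, both are convex on $\Omega$ once $M=M(\epsilon)$ is large enough. Hence

$$f=\max(f_0,f_1)=f_0+\epsilon h(z)(y-s)^+$$

is a test cost.

*Comparing slopes.* Cap $Y$ at $\xi\ge s$ and leave $Z$ uncapped. Put $\gamma_P(y)=\mathbb E_P[h(Z)\mid Y>y]$. Since the marginals are fixed, the separable terms of $f_0$ have the same expectation under every $P$. Consequently

$$\Phi_f(m(\xi))=\text{const}+\max_{P\in\mathcal P}\Big\{\mathbb E_P\chi+\int_s^\xi\big(\epsilon\gamma_P(y)+2\epsilon^2y\big)\,dm(y)\Big\}. \tag{A.1}$$

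Each $\gamma_P$ is continuous at the regular points $s$ and $t$.

Let $P_0$ be any maximizer of $\mathbb E_P\chi$. It gives a minorant in (A.1) that is exact at $\xi=s$. So the right derivative of $\Phi_f$ at $m(s)$ is at least $\epsilon\gamma_{P_0}(s)+2\epsilon^2s$.

Let $P_\epsilon$ attain the maximum at $\xi=t$. Its minorant is exact there. So the left derivative at $m(t)$ is at most $\epsilon\gamma_{P_\epsilon}(t)+2\epsilon^2t$.

By (b′), the first derivative does not exceed the second. Therefore

$$\gamma_{P_0}(s)\le\gamma_{P_\epsilon}(t)+2\epsilon(t-s). \tag{A.2}$$

Let $\epsilon\downarrow0$ along a sequence on which $P_\epsilon$ converges weakly to some $P^*\in\mathcal P$. Since $\mathbb E_{P_\epsilon}\chi\ge H(\chi)-O(\epsilon)$, the law $P^*$ maximizes $\mathbb E_P\chi$. Since $t$ is regular, $\gamma_{P_\epsilon}(t)\to\gamma_{P^*}(t)$.

Inequality (A.2) holds for every maximizer $P_0$, so we may take $P_0=P^*$. In the limit,

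$$\mathbb E_{P^*}\zeta=S(t)\big(\gamma_{P^*}(t)-\gamma_{P^*}(s)\big)\ge0.$$

Thus $H(\chi+\zeta)\ge\mathbb E_{P^*}(\chi+\zeta)\ge H(\chi)$. ∎

**(b′) implies (a).** The operator $\mathsf R_s$ fixes functions of $z$, and it fixes $p(z)\mathbf 1\{y>t\}$ when $t\le s$. When $t>s$,

$$\mathsf R_s\big[p(z)\mathbf 1\{y>t\}\big]=p(z)\frac{S(t)}{S(s)}\mathbf 1\{y>s\}. \tag{A.3}$$

Let $\psi$ be a step function with breakpoints $s_1<\dots<s_K$. Then $\mathsf R_{s_K}\psi=\psi$. The step function $\mathsf R_{s_{k-1}}\psi$ has no breakpoint above $s_{k-1}$. By (A.3), the difference $\mathsf R_{s_k}\psi-\mathsf R_{s_{k-1}}\psi$ has the form $\zeta$ of Lemma A1, with $(s,t)=(s_{k-1},s_k)$. Hence

$$H(\mathsf R_{s_1}\psi)\le\dots\le H(\mathsf R_{s_K}\psi)=H(\psi).$$

Any regular $s$ can be inserted as a breakpoint. Every continuous function is a uniform limit of step functions, and $\mathsf R_s$ does not increase the supremum norm. So $H(\mathsf R_s\psi)\le H(\psi)$ for all continuous $\psi$ and regular $s$.

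For arbitrary $s\in[l,u)$, take regular $s'\downarrow s$. Then $\mathsf R_{s'}\psi\to\mathsf R_s\psi$ pointwise and boundedly. Thus $\mathbb E_{P\mathsf R_s}\psi\le H(\psi)$ for every $P\in\mathcal P$ and every continuous $\psi$. The separation theorem gives $P\mathsf R_s\in\mathcal P$, which proves (a).

For the rest of the proof, suppose (a) fails. Then (b′) fails, and hence so does (b). Choose $j$ and $f$ such that the restriction $\varphi(m_j)$ of $\Phi_f$ described in (b′) is nonconvex. Since the marginals are fixed, adding an affine function of $w$ to $f$ adds the same affine function of $m$ to $\Phi_f$.

**Failure of (c).** After adding a linear term, there are $m'<\bar m<m''$ with

$$\varphi(m')=\varphi(m'')<\varphi(\bar m).$$

Add $L\sum_{i\ne j}(m_i(u_i)-w_i)$ to $f$. This adds a nonnegative penalty to $\Phi_f$, which vanishes exactly when the other caps are at their upper bounds. By compactness, the minimum on the slice $\{m_j=\bar m\}$ tends to $\varphi(\bar m)$ as $L\to\infty$.

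For large $L$, the minima over $\{m_j\le\bar m\}$ and $\{m_j\ge\bar m\}$ are therefore both strictly below the minimum on the slice. They are attained off the slice, so both are local minima on $\mathbb M$.

If their values coincide, add $\eta(w_j-\bar m)$ for a small $\eta>0$. This lowers the first value and does not lower the second. One of the local minima is then not global.

**Failure of (d).** Add $\delta\|w\|^2$ to the original $f$, with $\delta>0$ so small that $\Phi_f$ remains nonconvex. By continuity, $\Phi_f$ exceeds its convex envelope at some interior point of $\mathbb M$.

Subtract from $f$ an affine function supporting the envelope at that point. By Carathéodory's theorem and compactness, the point is now a convex combination of minimizers of $\Phi_f$, without being a minimizer itself. So there are two distinct optimal cap vectors $\xi'$ and $\xi''$.

By strong convexity, the average of these two caps is a rule with worst-case cost at most

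$$\min\Phi_f-\frac\delta4\,\mathbb E\|\xi'\wedge W-\xi''\wedge W\|^2.$$

The last expectation depends only on the marginals and is positive by A1. Hence this rule beats every cap.

Finally, each failure above is witnessed by finitely many strict inequalities between values or minima. These persist under a small uniform change of $f$. Every test cost is a uniform limit of maxima of finitely many affine functions, which proves the last assertion. ∎

### B. Proof of Proposition 2

*Necessity.* Write $W=(Y,Z)$ as above. Bernstein approximation preserves monotonicity, so it suffices to consider a nondecreasing polynomial $h$. For $\epsilon>0$ and sufficiently large $M$, the function

$$f(y,z)=yh(z)+\epsilon y^2+M\Big(\|z\|^2+\big(\textstyle\sum_iz_i\big)^2\Big)$$

is convex and has nonnegative mixed derivatives. With $Z$ uncapped, the right derivative of $\Phi_f$ at $m_j(s)$ is

$$\mathbb E[h(Z)\mid Y>s]+2\epsilon s.$$

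It must be nondecreasing in $s$. Letting $\epsilon\downarrow0$ gives (7).

*Sufficiency.* Let $\psi$ be continuous and supermodular. Approximate it uniformly by evaluating its $y$-argument on a fine grid. The jumps of this approximation are continuous nondecreasing functions of $z$. Applying (A.3) and (7) to each jump, and passing to the limit, gives

$$\mathbb E_P\mathsf R_{j,s}\psi\le\mathbb E_P\psi.$$

The same inequality holds for the mixtures $\mathsf K_j$ in the proof of Theorem 1.

The function $\mathsf K_j\psi$ is continuous, because the threshold has a density or the operation is the identity. It is supermodular, because for a fixed threshold and tail draw the resampled value is nondecreasing in the original value. We may therefore apply the inequality to all coordinates in turn.

Take $\psi=f\circ\phi$ for a rule $\phi$ with matching cap $\xi$. Together with (6), this gives

$$\mathbb Ef(\xi\wedge W)\le\mathbb Ef(\phi(W'))\le\mathbb Ef(\phi(W)).$$

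Convexity follows as in Theorem 1(ii). ∎

### C. Proof of Theorem 3

By independence, quadratic terms joining different sites have expectations determined by $m$. The other terms are maximized separately at each site, over the finitely many vertices of $\mathcal P$. So the objective can be evaluated exactly in polynomial time. As a function of $m$, it has a Lipschitz constant of polynomial bit length.

If $\mathcal P$ is invariant, so is the convex hull of the product laws. Theorem 1 makes the objective convex on a rational box. The ellipsoid method minimizes a convex Lipschitz function with a polynomial-time value oracle over such a box in the stated time [18].

Suppose $\mathcal P$ is not invariant. By Appendix A and uniform approximation, some restriction $\varphi(m_j)$ is nonconvex for a cost

$$f=f_{\rm pl}+\delta\|w\|^2,$$

where $f_{\rm pl}$ is rational, convex and piecewise linear, and $\delta>0$ is rational.

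While the cap stays between consecutive atoms of $\mu_j$, or below the first atom, every capped scenario is affine in $m_j$. On each such interval, $\varphi$ is convex and piecewise quadratic. Its slope must therefore jump downward at some rational point $\bar m$.

For a small rational $\rho>0$, the function $\varphi$ lies on or above its chord over $[\bar m-\rho,\bar m+\rho]$. Subtracting an affine function of $w_j$, we may assume that $\varphi\ge0$ on this interval, with equality at both ends. All these data depend only on the site.

Given a graph $([N],E)$, create one site per vertex. Restrict its $j$th expected energy $m^a$ to this interval, and fix its other caps at their upper bounds. Use the cost

$$\sum_af(w^a)+\frac\delta N\sum_{\{a,b\}\in E}(w_j^a-\bar m)(w_j^b-\bar m).$$

The quadratic part is positive semidefinite, since the adjacency matrix has norm at most $N$. Affine terms can be absorbed into the site costs. The worst-case expectation is

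$$\sum_a\varphi(m^a)+\frac\delta N\sum_{\{a,b\}\in E}(m^a-\bar m)(m^b-\bar m).$$

The second sum is multilinear, so it is minimized at a vertex of the box. The first sum is nonnegative and vanishes at every vertex. The optimal value is therefore

$$\frac{\delta\rho^2}N\big(|E|-2\,\mathrm{maxcut}\big).$$

Accuracy $\delta\rho^2/(2N)$ determines the size of a maximum cut, which is NP-hard to compute [19]. ∎

### D. Proof of Theorem 4

We first show that $(\alpha,\beta)$ is a subgradient of the objective in $(x,m)$. The centroid is a relative interior point, so $l_j<\xi_j<u_j$.

Letting $s\uparrow\xi_j$ shows that $\mathcal P$ is preserved by the operation that redraws $W_j$ from $\mu_j(\cdot\mid[\xi_j,u_j])$ whenever $W_j\ge\xi_j$. Apply this operation to every coordinate of $P$, obtaining $P'$. It leaves $\xi\wedge W$ unchanged. Hence $P'$ is also a worst-case law, with the same $\alpha$ and $\beta$.

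Under $P'$, conditional on $W_j\ge\xi_j$, the variable $W_j$ is independent of $\xi\wedge W$. Consequently

$$\mathbb E_{P'}[\pi_j\mid W_j>s]\longrightarrow\mathbb E_P[\pi_j\mid W_j\ge\xi_j]$$

as $s\to\xi_j$ from either side. The subgradient inequality for $Q$ gives

$$J(x',\xi')\ge J(x,\xi)+\mathbb E_P[\lambda]^\top(x'-x)+\sum_j\int_{\xi_j}^{\xi'_j}\mathbb E_{P'}[\pi_j\mid W_j>s]\,dm_j(s).$$

As a function of $(x',m')$, the right side is differentiable at $(x,m)$ and touches $J$ there. Since $J$ is convex by Theorem 1, that gradient is a subgradient of $J$. Adding $c$ and $\gamma$ proves the claim. In particular, stopping in Step 5 returns an optimum.

The rest is standard. By Grünbaum's inequality [20], a cut through the centroid retains at most the fraction $1-1/e$ of the volume. Put $\theta=\varepsilon/\Delta$. After the prescribed number of cuts, less than the fraction $\theta^d$ remains.

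Shrink $\mathbb X\times\mathbb M$ by the factor $\theta$ toward an optimum. The resulting set has relative volume $\theta^d$, and all its points are $\varepsilon$-optimal by convexity. One of them must have been cut off. By the subgradient inequality, the iterate that cut it off has a smaller objective value. ∎
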